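# Width Lower Bounds for Robust One-Hidden-Layer Networks with Arbitrary Activations and Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

When a certified network with one hidden layer is less robust than a deeper model, the cause may be the certificate, the activation function or the missing layer. Can the missing layer alone be responsible? We show that it can. We first prove that the robust predictions of any one-hidden-layer network have sign-rank quasi-polynomial in the width, the dimension and the inverse relative radius. The weights are arbitrary reals, each unit may have its own locally bounded measurable activation, and no output margin is assumed. Second, we give an explicit synthetic task on $[-1,1]^d$ on which a linear classifier has zero certified error at every $\ell_\infty$ radius below $1/2$. At any fixed radius above $1/2$ and for large $d$, every one-hidden-layer network of width at most $\exp(cd^{1/6})$ has adversarial error at least $49\%$. A polynomial-size ReLU network with two hidden layers has zero adversarial error at any fixed radius below $1$.

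## 1 Introduction

Raghunathan et al. (2018) trained a one-hidden-layer network jointly with a semidefinite certificate of robustness. It was much less robust than the deeper network of Madry et al. (2018), and adding hidden units did not help. They asked how much of the difference came from their certificate and how much from depth. Their experiments pointed to depth.

To prove that depth can be the cause, one must rule out every shallow network of reasonable width, certifiable or not. Their framework allows any activation with derivative in $[0,1]$, so the activation should be left free as well. This is where the usual arguments fail. Approximation bounds do not apply, because a classifier only needs the correct sign. Boolean circuit bounds do not apply, because one unit with a suitable activation fits any finite data set. Smoothing arguments need control of magnitudes, but units can be enormous, can nearly cancel, and can grow arbitrarily fast across a perturbation ball.

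We show that robustness itself supplies the missing control. For a network with $m$ units and inputs $x+x'$ with $\|x\|_2\le R$, the predictions that are robust at Euclidean radius $\rho\le R$ agree in sign with a matrix of rank
$$(2mdR/\rho)^{O(\log 2m)}$$
(Theorem 1). A sign-rank bound normally excludes only classifiers that are almost never wrong. We use robustness a second time to exclude classifiers that are slightly better than chance.

In summary, we obtain an explicit task with the following adversarial errors, for fixed $\epsilon$ and large $d$ (Theorem 6).

| Model | $\epsilon<1/2$ | $1/2<\epsilon<1$ |
|---|---|---|
| Best one-hidden-layer network of width at most $\exp(cd^{1/6})$ | $0$, certified by a linear model | at least $49\%$ |
| Two hidden ReLU layers, polynomial size | $0$ | $0$ |

On this task, no change of certificate, training method or activation closes the gap, and one more layer does. For $\ell_2$ attacks and polynomial width, the gap in radius grows to $d^{1/4}/\mathrm{polylog}(d)$ (Theorem 7). We know of no earlier superpolynomial width bound for classification that leaves the activations, the weights and the output margin all unrestricted.

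**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $B(z,r)$ for the closed Euclidean ball. Logarithms are in base $2$. All constants, including those in $O(\cdot)$, are absolute.

## 2 Setup

**Networks.** A one-hidden-layer network of width $m$ is a function
$$f(z)=\sum_{j=1}^m\sigma_j(w_j\cdot z),\qquad w_j\in\mathbb R^d,$$
where each $\sigma_j:\mathbb R\to\mathbb R$ is Borel measurable and bounded on bounded sets. Biases and output weights are absorbed into the $\sigma_j$. The prediction $C(z)$ is $+1$ if $f(z)>0$ and $-1$ otherwise.

When the $w_j$ are fixed, a *functional* is a linear function of the tuple $(\sigma_1,\dots,\sigma_m)$. We write its value as $\Lambda(f)$, although it may depend on the representation of $f$.

**Attack model.** An example $(z,y)$ is *robustly correct* if $C=y$ on the closed ball of radius $\epsilon$ around $z$. The *adversarial error* is the probability that an example is not robustly correct. The ball is an $\ell_\infty$ ball except in Section 5.

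**Sign-rank.** The sign-rank of a $\pm1$ matrix is the least rank of a real matrix with those strict signs. Forster (2002) proved that an $n\times n$ sign matrix $S$ has sign-rank at least $n/\|S\|_{\rm op}$.

## 3 Bound on the sign-rank

**Theorem 1.** *Let $f$ be a one-hidden-layer network of width $m$. Let $X\subset B(0,R)$ and $X'\subset\mathbb R^d$ be finite, and let $0<\rho\le R$. There is a matrix $M\in\mathbb R^{X\times X'}$ of rank at most $(2mdR/\rho)^{O(\log 2m)}$ such that*
$$C(x+x')\,M(x,x')>0$$
*whenever $C$ is constant on $B(x+x',\rho)$.*

**Normalization.** Rescale so that $R=1$, and add a dummy coordinate if $d=1$. Put $N=\lceil10md/\rho\rceil$. The theorem is trivial for constant $f$. Otherwise we merge parallel units and absorb constant ones, so that the $w_j$ are nonzero and pairwise non-parallel.

For a uniformly random unit vector $e$, the event $|w_j\cdot e|<\|w_j\|/N$ has probability at most $\sqrt d/N<1/m$. Fix an $e$ that avoids all $m$ events, and rescale each $w_j$ so that $w_j\cdot e=1$. In orthonormal coordinates $z=(t,v)\in\mathbb R\times\mathbb R^{d-1}$ with first axis $e$,
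$$w_j\cdot z=t+a_j\cdot v,\qquad \|w_j\|\le N.$$
Write $\delta_{ij}=\|a_i-a_j\|$. For $i\ne j$ these distances are positive, but they may be arbitrarily small. We also fix
$$\gamma=N^{-4},\qquad \eta=N^{-2},\qquad r=\eta\gamma/8.$$

**Outline.** For each $x\in B(0,1)$ we construct a convex body $P\subset B(x,\rho)$, subsets $\Omega_1,\dots,\Omega_m$ of $P$, and a functional $\Lambda^x$. Every network $f$ with directions $w_j$ that is nonnegative on $P$ will satisfy
$$\Lambda^x(f)\ \ge\ \sum_j\int_{\Omega_j}f-2^{-m-2}\int_Pf\ \ge\ 2^{-m-2}\int_Pf.\tag{1}$$
All the $\Lambda^x$ will lie in a single space of dimension $N^{O(\log 2m)}$.

Section 3.1 approximates local averages by functionals from a small space. The error depends on the size of the network on a slightly larger ball, where it could be far greater. Sections 3.2 and 3.3 build a body $P$ on which such growth is impossible, which gives the second inequality in (1). Section 3.4 proves the first.

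### 3.1 Local averages

The error in the next lemma depends only on the sum $g$. The sizes of the individual units play no role.

**Lemma 2.** *Fix $\omega_1,\dots,\omega_m\in\mathbb R^{d-1}$. There are a probability density $K$ supported in $B(0,r)$ and functionals $\Lambda_v$, for $\|v\|\le2$, that vary continuously in a space of dimension $N^{O(1)}$, such that every network $g(v)=\sum_i\sigma_i(\omega_i\cdot v)$ satisfies*
$$|\Lambda_v(g)-(g*K)(v)|\le4^{-m-1}A,$$
*where $A$ is the average of $|g|$ over $B(v,2r)$.*

*Proof.* A unit with $\omega_i=0$ is constant and can be given any nonzero direction. As in the normalization above, choose a unit vector $e'$ and rescale so that $\omega_i\cdot e'=1$ and $\|\omega_i\|\le N$.

*Smoothing.* Let $r'=r/(3N+1)$. Let $K_0$ be the uniform density on $B(0,r'/2)$ convolved with a smooth density supported in the same ball. Then $K_0\le1/\mathrm{vol}\,B(0,r'/2)$, and its derivative along any unit vector has $L_1$ norm at most $2d/r'$. Let $K$ be the convolution of $3N+1$ copies of $K_0$. Then
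$$G:=g*K=\sum_iG_i(\omega_i\cdot{}),$$
where each $G_i$ is smooth and depends linearly on $\sigma_i$. Placing each derivative on its own copy of $K_0$ gives
$$|\partial_{\xi_1}\cdots\partial_{\xi_p}G|\le N^{O(N)}A\quad\text{on }B(v,r),\qquad\text{if }p\le3N\text{ and all }\|\xi_l\|\le3N.\tag{2}$$

*The functionals.* Let $\psi$ be the indicator of $[-\frac12,\frac12]$ convolved with a one-dimensional kernel built like $K$. It is supported in $[-1,1]$, satisfies $\sum_{q\in\mathbb Z}\psi(s-q)=1$, and has derivatives up to order $m$ bounded by $N^{O(N)}$. For a mesh $h\le r$ chosen below, put $s_i=\omega_i\cdot v$ and
$$\Lambda_v(g)=\sum_i\sum_{q\in\mathbb Z}\psi(s_i/h-q)\sum_{p<2N}\frac{(s_i-qh)^p}{p!}\,G_i^{(p)}(qh).$$
Since $|s_i|\le2N$, this is a combination of the $O(mN^2/h)$ functionals $G_i^{(p)}(qh)$ with $|q|\le2N/h+1$. Its coefficients are continuous in $v$.

*The error.* For smooth $\Psi:\mathbb R\to\mathbb R$, define
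$$L_s[\Psi]=\sum_q\psi(s/h-q)\,(s-qh)^{2N}\int_0^1\frac{\theta^{2N-1}}{(2N-1)!}\,\Psi\big(-\theta(s-qh)\big)\,d\theta .$$
By Taylor's formula,
$$G(v)-\Lambda_v(g)=\sum_iL_{s_i}[\Psi_i],\qquad \Psi_i(\tau)=G_i^{(2N)}(s_i+\tau).$$
Only terms with $|s-qh|\le h$ contribute to $L_s$. Hence, for $p<m$, the product rule gives
$$|\partial_s^pL_s[\Psi]|\le N^{O(N)}h^{2N-p}\max_{p'\le p}\ \sup_{[-h,h]}|\Psi^{(p')}|.\tag{3}$$

Let $D_p[\Psi]$ be the divided difference of $s\mapsto L_s[\Psi]$ at the nodes $s_1,\dots,s_{p+1}$, with repetitions allowed. It is linear in $\Psi$. By the mean value theorem for divided differences, it is bounded by the right side of (3). Put $\pi_p(s)=\prod_{l\le p}(s-s_l)$. Newton's interpolation formula says that $L_{s_i}=\sum_{p<m}\pi_p(s_i)D_p$, so
$$G(v)-\Lambda_v(g)=\sum_{p<m}D_p\Big[\sum_i\pi_p(s_i)\Psi_i\Big].$$
Since $\omega_i\cdot(v-s_le')=s_i-s_l$, each inner sum is a derivative of the whole function $G$:
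$$\sum_i\pi_p(s_i)\Psi_i(\tau)=\Big(\partial_{e'}^{2N-p}\prod_{l\le p}\partial_{v-s_le'}\,G\Big)(v+\tau e').$$
Applying (3) requires derivatives of $G$ of order at most $2N+p\le3N$. By (2), the error is therefore at most $N^{O(N)}h^NA$, with constants independent of $h$. Take $h=N^{-C_1}$ for a sufficiently large constant $C_1$. ∎

### 3.2 Rounding the pre-activations

The faces of $P$ must come from a short list that does not depend on $x$. Rounding each $w_j\cdot x$ separately would not work, because nearly parallel units need nearly equal rounding errors.

**Lemma 3.** *There are sets $Z_1,\dots,Z_m\subset\mathbb R$ of size $N^{O(\log2m)}$ with the following property. For every $x\in B(0,1)$, one can choose $c_j\in Z_j$ so that the errors $\zeta_j=c_j-w_j\cdot x$ satisfy*
$$|\zeta_j|\le\gamma,\qquad|\zeta_i-\zeta_j|\le\gamma\delta_{ij}/2.$$

*Proof.* Start with $I_0=\{1,\dots,m\}$. While $|I_l|>1$, join each $i\in I_l$ to its nearest neighbor in $I_l$ under $\delta$, breaking ties by a fixed order on unordered pairs. This graph is a forest without isolated vertices. Two-color it and let $I_{l+1}$ be the smaller color class. The nearest neighbor of each discarded index $i$ lies in $I_{l+1}$. Call it the parent $i^+$. After $T\le\log m$ rounds, one root remains.

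Let $\beta=N^{-7}$. At the root $j$, obtain $c_j$ by rounding $w_j\cdot x$ to the nearest multiple of $\beta$. At any other $i$, obtain $c_i-c_{i^+}$ by rounding $(w_i-w_{i^+})\cdot x$ to the nearest multiple of $\beta\delta_{ii^+}$. Each rounding has $N^{O(1)}$ possible outcomes, and each $c_i$ involves at most $T+1$ roundings. This gives the sets $Z_i$.

Let $\kappa_l$ be the Lipschitz constant of $\zeta$ on $(I_l,\delta)$, so $\kappa_T=0$. Take distinct $i,j\in I_l$, and replace each by its parent if it is discarded in that round. Each index moves a distance at most $\delta_{ij}$, so its error changes by at most $\beta\delta_{ij}$. Thus $\kappa_l\le3\kappa_{l+1}+2\beta$, and
$$\kappa_0\le3^T\beta\le m^2\beta\le\gamma/2.$$
Comparison with the root gives $|\zeta_j|\le\beta+2Nm^2\beta\le\gamma$. ∎

### 3.3 A body with large slices

Consider the convex function $H(a)=\sum_l\|a-a_l\|$. Let $\nu_j$ be the gradient at $a_j$ of the sum over $l\ne j$. Then $\|\nu_j\|\le m-1$, and convexity of that sum gives
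$$H(a_i)\ge H(a_j)+\nu_j\cdot(a_i-a_j)+\delta_{ij}.\tag{4}$$
Put $b_j=\gamma(N^2+H(a_j))$, which lies in $[\gamma N^2,2\gamma N^2]$.

Given $x=(t_x,v_x)$, take the $c_j$ from Lemma 3, write $\ell_j(z)=w_j\cdot z-c_j$, and define
$$P=\{z=(t,v):\ \|v-v_x\|\le2m\gamma,\ \ |\ell_j(z)|\le b_j\text{ for all }j\}.$$
The difference $\ell_i-\ell_j$ depends only on $v$. It equals
$$\Delta_{ij}(v)=(a_i-a_j)\cdot(v-v_x)-(\zeta_i-\zeta_j).\tag{5}$$

The *$j$-disk* of radius $s$ around $z=(t,v)$ is the set of points $z'=(t',v')$ with $\ell_j(z')=\ell_j(z)$ and $\|v'-v\|\le s$. Let $\Omega_j$ be the set of points whose $j$-disk of radius $4r$ lies in $P$.

**Lemma 4.** *The set $P$ has nonempty interior and lies in $B(x,\rho)$. Every network $f$ with directions $w_j$ satisfies*
$$\int_P|f|\le2^{m+1}\sum_j\int_{\Omega_j}|f|.$$

*Proof.* On $P$ we have $|t-t_x|\le b_1+2m\gamma N+\gamma$. Hence $\|z-x\|\le3\gamma N^2\le\rho$.

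*Every slice contains a disk.* For $s\in[-1,1]$, let $z_j(s)$ be the point with $\ell_j=sb_j$ and $v=v_x+s\gamma\nu_j$. We claim that its $j$-disk of radius $\gamma/2$ lies in $P$. The constraint on $v$ is immediate. For $s=1$, by (4), (5) and Lemma 3, the points of the disk satisfy
$$\ell_i\le b_j+\gamma\nu_j\cdot(a_i-a_j)+\gamma\delta_{ij}\le b_i,\qquad \ell_i\ge b_j-m\gamma\delta_{ij}\ge0.$$
The case $s=-1$ is symmetric, and convexity gives the other values of $s$. The union of these disks has nonempty interior.

*A difference identity.* For $z\in P$, put
$$\xi_j(z)=\eta\big(z_j(\ell_j(z)/b_j)-z\big),\qquad T_S(z)=z+\sum_{j\in S}\xi_j(z)\quad\text{for }S\subset\{1,\dots,m\}.$$
Since $w_j\cdot\xi_j(z)=0$, the $j$th unit has the same value at $T_S(z)$ and $T_{S\cup\{j\}}(z)$. Therefore
$$\sum_S(-1)^{|S|}f(T_S(z))=0,\qquad\text{so}\qquad|f(z)|\le\sum_{S\ne\emptyset}|f(T_S(z))|.\tag{6}$$

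The point $T_S(z)$ is a convex combination of points of $P$. For each $j\in S$, it gives weight $\eta$ to the center of a $j$-disk of radius $\gamma/2$ inside $P$. As $\eta\gamma/2=4r$, we get $T_S(P)\subset\Omega_j$ for all $j\in S$.

*Integration.* We have $\|dz_j/ds\|\le b_j+\gamma m(N+1)\le2b_j$. So the affine map $z\mapsto z_j(\ell_j(z)/b_j)$ has linear part of norm at most $2N$. The linear part of $T_S$ is then within $\eta m(2N+1)\le0.3/d$ of the identity, and its determinant is at least $1/2$. Integrating (6) over $P$ and changing variables in each term proves the inequality. ∎

### 3.4 The final functional

We cover each $\Omega_j$ by prisms, integrate exactly along each prism, and apply Lemma 2 across it.

**Prisms.** Fix $j$ and use the volume-preserving coordinates $(\tau,v)$, where $\tau=\ell_j(z)$. Cut $[-b_j,b_j]$ into closed intervals $J$ at the points
$$\pm b_i+qr\delta_{ij},\qquad i\ne j,\quad q\in\mathbb Z,\quad|q|\le 3m\gamma/r+1=24mN^2+1.$$
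There are $N^{O(1)}$ intervals, and they do not depend on $x$. Let $V_{j,J}$ be the compact set of $v$ such that $(\tau,v)\in\Omega_j$ for some $\tau\in J$. The prisms $J\times V_{j,J}$ cover $\Omega_j$. We claim that
$$J\times\big(V_{j,J}+B(0,3r)\big)\subset P.\tag{7}$$

Take $(\tau,v)\in\Omega_j$ with $\tau\in J$, and let $\tau'\in J$ and $\|v'-v\|\le3r$. The constraints on $\|v'-v_x\|$ and on $\ell_j$ clearly hold. Fix $i\neq j$. By (5), $|\Delta_{ij}|\le3m\gamma\delta_{ij}$ at both $v$ and $v'$. By the definition of $\Omega_j$,
$$\tau+\Delta_{ij}(v)+4r\delta_{ij}\le b_i.$$
If $\tau'\le\tau$ or $\tau'\le b_i-3m\gamma\delta_{ij}$, then $\tau'+\Delta_{ij}(v')\le b_i$ follows at once. Otherwise $J$ meets $[b_i-3m\gamma\delta_{ij},\,b_i+3m\gamma\delta_{ij}]$. It then has length at most $r\delta_{ij}$, and the same conclusion follows. The constraint $\ell_i\ge-b_i$ is symmetric. This proves (7).

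**Definition of $\Lambda^x$.** Integrating $f$ over $\tau\in J$ gives
$$g_{j,J}(v)=\sum_i\int_J\sigma_i\big(c_j+\tau+(a_i-a_j)\cdot v\big)\,d\tau .$$
This is a network on $\mathbb R^{d-1}$ with directions $a_i-a_j$. Its activations are obtained from $(\sigma_1,\dots,\sigma_m)$ by a linear map that depends only on $(j,J,c_j)$. Using Lemma 2 for these directions, set
$$\Lambda^x(f)=\sum_{j,J}\int_{V_{j,J}+B(0,r)}\Lambda_v(g_{j,J})\,dv.$$
All points $v$ in these integrals have norm at most $2$. By Lemma 3, only $N^{O(\log2m)}$ triples $(j,J,c_j)$ occur as $x$ varies. Each contributes a space of dimension $N^{O(1)}$. So the $\Lambda^x$ span a space of dimension $N^{O(\log2m)}$.

**Proof of (1).** Suppose $f\ge0$ on $P$, and abbreviate $g=g_{j,J}$ and $V=V_{j,J}$. By (7), $g\ge0$ on $V+B(0,3r)$. Lemma 2 and Fubini's theorem give
$$\int_{V+B(0,r)}\Lambda_v(g)\,dv\ \ge\ \int_Vg-4^{-m-1}\int_{V+B(0,3r)}g.$$
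Sum over $J$. The first integrals on the right add up to at least $\int_{\Omega_j}f$. By (7), the second ones add up to at most $\int_Pf$. Summing over $j$ and using $m4^{-m-1}\le2^{-m-2}$ gives the first inequality in (1). Lemma 4 gives the second.

**Proof of Theorem 1.** Translating a network does not change its directions. So we may define
$$M_0(x,x')=\Lambda^x\big(f(x'+\cdot)\big),$$
a matrix of rank $N^{O(\log2m)}$. If $C=+1$ on $B(x+x',\rho)$, then (1) gives $M_0(x,x')>0$. If $C=-1$ there, then (1) applied to $-f(x'+\cdot)$ gives $M_0(x,x')\le0$. Subtract a small positive constant from every entry. This makes all the required signs strict and raises the rank by at most one. ∎

## 4 Lower bounds on the adversarial error

For $k\ge2$, a *cell* is a pair $(p,q)$ of nonzero vectors in $\mathbb F_2^k$. Its label is $\chi(p,q)=(-1)^{p\cdot q}$. We display a cell as $2k$ pixels, writing $+1$ for the bit $1$ and $-1$ for the bit $0$.

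**Corollary 5.** *There are constants $c,k_0>0$ such that the following holds for $k\ge k_0$ and $m,d\le2^{c\sqrt k}$. Let $x(p),x'(q)\in[-1,1]^d$ be arbitrary vectors, and let $\rho\ge2^{-c\sqrt k}$. No one-hidden-layer network of width $m$ predicts $\chi(p,q)$ throughout $B(x(p)+x'(q),\rho)$ for every cell $(p,q)$.*

*Proof.* The matrix $\chi$ is a square submatrix of order $2^k-1$ of a Hadamard matrix of order $2^k$. By Forster's bound, its sign-rank is at least $2^{k/2-1}$. If such a network existed, Theorem 1 with $R=\sqrt d$ and radius $2^{-c\sqrt k}$ would bound the sign-rank by $2^{O((1+c\sqrt k)^2)}$. This is a contradiction for small $c$ and large $k$. ∎

Some lower bound on the radius is necessary. With $w=(1,2,\dots,2^{2k-1})$, a single unit with a suitable activation labels every displayed cell correctly at $\ell_\infty$ radius $2^{-2k}$.

**Horizontal and vertical bars.** Corollary 5 forces only one error. The following task forces errors on almost half the data. An image is an $n\times n$ grid of cell positions together with one extra pixel, so $d=2kn^2+1$. The label $y$ is uniform in $\{\pm1\}$.

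- If $y=+1$, choose a uniformly random row and fill it with independent uniform cells of label $+1$.
- If $y=-1$, choose a uniformly random column and fill it with independent uniform cells of label $-1$.

All other grid pixels are $0$, and the extra pixel is $y/2$.

**Theorem 6.** *Let $c,k_0$ be as in Corollary 5, and suppose $k\ge k_0$ and $d\le2^{c\sqrt k}$. On the bars task:*

*(a) For $\epsilon<1/2$, a linear classifier has zero certified error.*

*(b) For $\epsilon\ge1/2+2^{-c\sqrt k}$, every one-hidden-layer network of width at most $2^{c\sqrt k}$ has adversarial error at least $1/2-k/n$.*

*(c) For $\epsilon<1$, a ReLU network with two hidden layers and $\mathrm{poly}(d,1/(1-\epsilon))$ units has zero adversarial error.*

Taking $n=100k$ gives the statement in the abstract. Taking $n=k^2$ gives error at least $1/2-o(1)$ up to width $\exp(\Omega(d^{1/10}))$. The range in (c) cannot be extended, since at $\epsilon=1$ every perturbation ball contains the origin.

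*Proof.* For (a), use the extra pixel as the score. Its margin is $1/2$ and its weight vector has $\ell_1$ norm $1$. The Hölder certificate for linear classifiers (Raghunathan et al., 2018, Section 3.1) therefore applies. Part (c) is proved in Appendix A.

For (b), let $\alpha_y$ be the probability that an example of class $y$ is robustly correct. Suppose the adversarial error is less than $1/2-k/n$. Then $\alpha_++\alpha_->1+2k/n$, so both $\alpha_+$ and $\alpha_-$ exceed $2k/n$.

Draw independent uniform matrices $U_{ij}\in GL_k(\mathbb F_2)$ for $i,j\le n$. Given a cell $(p,q)$, fill the *entire* grid by placing $(U_{ij}p,\,U_{ij}^{-\top}q)$ at position $(i,j)$. This group action preserves labels. It is also transitive on cells of a given label, because a cell is just a nonzero vector together with a hyperplane that does or does not contain it. The $n^2$ cells are therefore independent and uniform with label $\chi(p,q)$.

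Let $z(p,q)$ be this full image multiplied by $1/2$, with extra pixel $0$. Each pixel depends on only one of $p$ and $q$, so $z(p,q)=x(p)+x'(q)$.

Suppose $\chi(p,q)=+1$. Each row of the full image determines a positive example, and that example is at $\ell_\infty$ distance exactly $1/2$ from $z(p,q)$. These $n$ examples are independent. Their probabilities of being robustly correct average to $\alpha_+$. So the probability that none is robustly correct is at most $e^{-n\alpha_+}<e^{-2k}$. If $\chi(p,q)=-1$, the same argument applies to columns.

There are fewer than $4^k<e^{2k}$ cells. Hence, for some choice of the $U_{ij}$, every $z(p,q)$ is within $\ell_\infty$ distance $1/2$ of a robustly correct example with label $\chi(p,q)$. The network then predicts $\chi(p,q)$ throughout $B(z(p,q),\epsilon-1/2)$, contradicting Corollary 5. ∎

## 5 Other attack models

For Euclidean attacks, the ratio between the two radii grows with the dimension. Consider the task in which $y$ is uniform and the input displays $n$ independent uniform cells of label $y$. Here $d=2kn$.

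**Theorem 7.** *Suppose $k\ge k_0$ and $d\le2^{c\sqrt k}$. At $\ell_2$ radius $5k^{3/4}n^{1/4}$, every one-hidden-layer network of width at most $2^{c\sqrt k}$ has adversarial error at least $1/2-e^{-2k}$ on this task. A ReLU network with two hidden layers and $O(d)$ units has zero adversarial error at $\ell_2$ radius $\sqrt n/6$.*

With $k=\lceil\log^4n\rceil$ and large $n$, the width bound is superpolynomial and the ratio of the radii is $d^{1/4}/\mathrm{polylog}(d)$.

*Proof.* If the error were smaller, the robustly correct examples would have measure at least $e^{-2k}$ in each class. The bounded differences inequality (McDiarmid, 1989) has the following standard consequence. If a set in an $n$-fold product space has measure at least $e^{-s}$, then a random point is within Hamming distance $\sqrt{2ns}$ of it with probability at least $1-e^{-s}$.

Let $z(p,q)$ display the $n$ cells $(U_ip,U_i^{-\top}q)$, for independent uniform $U_i\in GL_k(\mathbb F_2)$. Take $s=2k$ and a union bound over cells. For some choice of the $U_i$, every $z(p,q)$ differs in at most $2\sqrt{nk}$ cells from a robustly correct example with label $\chi(p,q)$. Each cell contributes at most $8k$ to the squared distance, so the distance is at most $4k^{3/4}n^{1/4}$. Corollary 5 with $\rho=1$ gives a contradiction.

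For the upper bound, let $Z$ be the piecewise linear function that interpolates $Z(l)=(-1)^l$ at the integers. For the pixels $u,u'$ displaying $p_l,q_l$, the first layer computes
$$\mathrm{ReLU}(u+u'-\tfrac12)-\mathrm{ReLU}(u+u'-\tfrac32)\in[0,1].$$
This equals $p_lq_l$ if neither pixel has moved by more than $1/4$. The second layer applies $Z$ to the sum within each cell, using $O(k)$ units per cell, and the output adds the results. A perturbation of norm $\sqrt n/6$ moves fewer than $n/2$ pixels by more than $1/4$. So more than half the cells contribute exactly $y$, and the rest contribute values in $[-1,1]$. ∎

## 6 Discussion

We have shown that, on explicit tasks, having only one hidden layer limits robustness for every choice of activations and weights.

**Related work.** Eldan and Shamir (2016) separate one hidden layer from two in squared loss, with unrestricted weights and a heavy-tailed distribution. Daniely (2017) and Safran et al. (2024) treat bounded domains with exponentially bounded weights, and Safran (2026) separates all adjacent depths for ReLU networks. These results concern approximation of real values and do not constrain the sign of a network. Safran et al. (2024) are closest to our argument, since they also use the inner product function and a random self-reduction.

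Forster et al. (2001) used sign-rank against depth-two threshold circuits with small integer weights in the first layer. In Theorem 1, robustness takes the place of that restriction.

The capacity required for robustness has been studied by Khoury and Hadfield-Menell (2018), Nakkiran (2019) and Li et al. (2022). The use of a predictive but fragile feature, like our extra pixel, appears in Nakkiran's work and in Tsipras et al. (2019). Laws of robustness (Bubeck et al., 2021; Bubeck and Sellke, 2021) bound the Lipschitz constant of networks that fit noisy labels. Shmalo (2026) allows arbitrary weights in such a law for piecewise linear activations. Our labels are noiseless, and our networks need not be Lipschitz.

**Sources of the techniques.** The alternating sum in (6) is the classical difference identity for sums of ridge functions (see Pinkus, 2015). The nearest-neighbor halving in Lemma 3 follows Borůvka's spanning tree algorithm. Crossing rows and columns is the mechanism behind symmetric alternation (Russell and Sundaram, 1998). Concentration of measure was applied to adversarial examples by Gilmer et al. (2018) and Mahloujifar et al. (2019).

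**Limitations.** Our tasks are synthetic and the bounds are asymptotic, so they do not identify the cause of the gap observed on MNIST. The width bounds are stretched exponential. The factor $\log 2m$ in the exponent of Theorem 1 comes only from Lemma 3, and we do not know whether it is necessary. For $\ell_\infty$ attacks, our separation at constant error is a factor of two in the radius.

## A Two hidden layers for the bars task

We prove Theorem 6(c) with a network that tests whether some row consists entirely of positive cells. All perturbed images lie in $[-2,2]^d$. Put $\delta=1/(100n^2)$.

**First layer.** Let $\phi$ be the $8$-periodic continuous function that equals $1$ on $[1-\epsilon,2]$, equals $0$ on $[-2,\epsilon-1]$, and is linear on the gaps. Truncating its Fourier series at frequency $F$ gives uniform error $O(1/((1-\epsilon)F))$. The product of two truncated series, in variables $u$ and $u'$, is a sum of $O(F^2)$ sinusoids of linear forms. Each sinusoid can be approximated by piecewise linear interpolation. So one ReLU layer with $\mathrm{poly}(k,n,1/(1-\epsilon))$ units approximates $\phi(u)\phi(u')$ within $\delta/k$ on $[-2,2]^2$.

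Summing over the $k$ pixel pairs at position $(i,j)$ gives a value $\theta_{ij}\in[-1,k+1]$. If that position belongs to the bar and holds the cell $(p,q)$, then under every attack $\theta_{ij}$ is within $\delta$ of the integer $\sum_lp_lq_l$.

**A row test.** Let $Z$ be the triangle wave from Section 5. It is $2$-Lipschitz, satisfies $Z(s+1)=-Z(s)$, and has nonnegative Fourier coefficients. For $\theta\in\mathbb R^n$, put
$$Q(\theta)=\mathbb E\,Z\big((b-b')\cdot\theta\big),\qquad b,b'\text{ independent and uniform in }\{0,1\}^n.$$
This function has three properties.

1. $Q\ge0$ everywhere, because the characteristic function of $(b-b')\cdot\theta$ is nonnegative.
2. If every $\theta_j$ is within $\delta$ of an even integer, then $Q(\theta)\ge1-2n\delta\ge0.98$.
3. If some $\theta_j$ is within $\delta$ of an odd integer, then $Q(\theta)\le\delta$, by pairing $b_j=0$ with $b_j=1$.

**Second layer.** Replace the expectation by an average $\widehat Q$ over $O(n^3\log2n)$ samples of $(b,b')$. Both $Q$ and $\widehat Q$ are $2$-periodic in each coordinate and $2$-Lipschitz in the $\ell_1$ norm. Apply Hoeffding's inequality and a union bound over a grid of spacing $\delta$ in $[0,2]^n$. This shows that some sample satisfies $|\widehat Q-Q|\le1/(10n)$ everywhere. On the relevant range, each term of $\widehat Q$ uses $O(nk)$ ReLUs. Thus
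$$\sum_{i=1}^n\widehat Q(\theta_{i1},\dots,\theta_{in})-\tfrac12$$
is a network with two hidden layers and polynomial size.

On a perturbed positive example, property 2 applies to the row of the bar and property 1 to the other rows. The output is at least $0.98-0.1-0.5>0$. On a perturbed negative example, the bar crosses every row, so property 3 applies to all rows. The output is at most $n\delta+0.1-0.5<0$. ∎
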